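# Multivariate threshold stability can beat the univariate limits of tail estimation

Claude

*Autonomous unpublished manuscript*

The probability that a variable exceeds a high level is usually estimated from that variable alone. We show that other variables in the same sample can improve the estimate, with no model for any margin and with unknown limiting dependence. We assume independent, identically distributed vectors with continuous margins, a growing number of exceedances, and the usual condition that the copula has reached its multivariate generalized Pareto (GP) limit up to a negligible bias. For every dimension and every GP limit we find the smallest asymptotic variance. A rank-based correction of the empirical frequency approaches this variance, and attains it if a polynomial rate for the bias is given. The variance is strictly below the binomial one except in degenerate cases, and in two dimensions we determine exactly when it is zero. When it is zero and the copula converges at a faster polynomial rate than the margin, the univariate lower bound of Hall and Welsh for the extreme value index no longer applies. For bivariate two-factor limits we find the exact minimax rate. Under the same proviso it is faster than the univariate rate by a power of the sample size.

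*Keywords:* extreme value index; Fisher information; minimax rate; multivariate generalized Pareto distribution; ranks; threshold stability

## 1. Introduction

Two limits govern univariate extreme value statistics. If nothing is assumed about the tail, a probability $p$ can be estimated from $n$ observations only with relative variance about $1/(np)$. If the tail is Pareto up to a relative error of order $t^\beta$ at exceedance probability $t$, the extreme value index can be estimated only at the rate $n^{-\beta/(1+2\beta)}$ (Hall and Welsh 1984; Drees 1998). Both limits come from the random fluctuation in the number of exceedances.

Rootzén and Tajvidi (2006) introduced the multivariate generalized Pareto (GP) distributions and characterized them by their stability under a coordinated change of levels. One of their motives was that parameters might be estimated better if more of the data were used, including the components that are not extreme. For margins with no model this looks hopeless. The other components are linked to the first only through the copula, and the copula is unknown.

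However, threshold stability changes the situation. Suppose that, by chance, the first component has too many observations in some range of levels. Its ranks then advance too quickly through this range, and the joint pattern of ranks is distorted there. By stability, the undistorted pattern can be learned at lower levels, where data are plentiful. The distortion therefore measures the surplus of observations, which can then be subtracted.

The aim of this paper is to find how much of the sampling error can be removed in this way. Under the usual bias condition on the copula we obtain the following answers.

- The binomial variance is multiplied by a factor $V\in[0,1]$ which depends only on the GP limit, and no further reduction is possible. No smoothness of the limit is required.
- Apart from degenerate cases, $V<1$. In two dimensions, $V=0$ exactly when every member of a one-parameter family of Fisher informations is infinite. This includes the limits of max-linear models with two distinct shared factors.
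- For bivariate two-factor limits, approached at a rate $t^\rho$ with $\rho>\beta$, the minimax exponent for the extreme value index rises from $\beta/(1+2\beta)$ to
$$\min\Big\{\frac{2\beta}{2+\beta},\ \frac{\rho}{1+2\rho}\Big\}.$$
The margin of the second variable need only be continuous.

Section 2 contains the first two results. Section 3 gives a formula for $V$ and examples, and Section 4 treats the extreme value index. The proofs are in Section 5.

The closest earlier work uses additional information. Ahmed and Einmahl (2019) and Ahmed *et al.* (2025) reduce the variance of tail estimators by means of a related variable for which extra observations are available. Chen *et al.* (2006) show that a parametric copula helps in estimating nonparametric margins. Here there are no extra observations, and in Section 2 there is no parametric model. Comparisons across thresholds have been used to test the extreme value condition (Einmahl *et al.* 2006) and to reduce bias in estimates of dependence (Fougères *et al.* 2015). We use them as control variates.

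Several tools are borrowed. The variational form of Fisher information is from Huber (1981), and the idea that infinite information can be exploited adaptively is from Stone (1975). The linearization of rank statistics follows Ruymgaart *et al.* (1972). Section 4 uses a relative of the minimum-ratio estimators of Davis and Resnick (1989), and a Ramsey argument of the kind used by Moran *et al.* (1985).

## 2. The best estimator of a marginal tail probability

We begin with the model. Let $\mathbf X_1,\dots,\mathbf X_n$ be independent $d$-dimensional vectors with distribution function $F$ and continuous margins $F_j$. Put $U_{ij}=1-F_j(X_{ij})$ and
$$\ell_t(\mathbf x)=t^{-1}P(U_{1j}<tx_j\text{ for some }j).$$
The copula is in a domain of attraction when $\ell_t$ has a limit $\ell$ as $t\to0$. There is then a measure $\Lambda$ on $[-\infty,\infty)^d\setminus\{-\boldsymbol\infty\}$ with $\Lambda(\mathbf y\not\le\mathbf z)=\ell(e^{-\mathbf z})$.

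Operations on vectors are componentwise, and a scalar added to a vector is added to each component. We write $\Lambda\varphi=\int\varphi\,d\Lambda$ and $\Lambda(\varphi;E)=\int_E\varphi\,d\Lambda$. Then
$$\Lambda(y_j>t)=e^{-t},\qquad \Lambda\varphi(\cdot+t)=e^{t}\Lambda\varphi. \tag{1}$$
The normalized restriction $H$ of $\Lambda$ to $\{\mathbf y\not\le\mathbf 0\}$ is the GP limit on the exponential scale, and the second identity in (1) expresses its threshold stability. Each of $H$, $\Lambda$ and $\ell$ determines the others.

Fix levels $x_n$ and a sequence $k=k_n\to\infty$ with $k/n\to0$. We want to estimate $p_n=1-F_1(x_n)$. Let
$$b(t)=\sup_{\mathbf x\in[0,1]^d}|\ell_t(\mathbf x)-\ell(\mathbf x)|.$$
Let $\mathcal M(H)$ consist of all sequences $F=F^{(n)}$ with continuous margins such that
$$np_n/k\to1,\qquad \sqrt k\,b(Tk/n)\to0\quad\text{for every }T\ge1. \tag{2}$$
The second requirement is the usual one in the estimation of $\ell$; see Drees and Huang (1998) and Einmahl *et al.* (2012). It holds if $\sqrt k(k/n)^\rho\to0$ and
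$$b(t)\le At^\rho,\qquad 0<t\le1/3. \tag{3}$$
The margins need not be in any domain of attraction.

Let $\mathcal C$ be the space of finite sums of functions $\varphi(\mathbf y_J)$, where $\emptyset\ne J\subset\{1,\dots,d\}$ and $\varphi\in C_c^\infty(\mathbb R^J)$. Such a term is set to zero if $y_j=-\infty$ for some $j\in J$. A *deformation* is a vector $h=(h_1,\dots,h_d)$ of continuous functions on $\mathbb R$ with $\int h_j(t)^2e^{-t}dt<\infty$. In integrals with respect to $\Lambda$, $h_j$ stands for $h_j(y_j)$, with $h_j(-\infty)=0$.

**Definition 2.1.** *The information $I(h)$ of a deformation is the least constant, infinite if there is none, such that*
$$\Big\{\Lambda\sum_j h_j\,\partial_j\varphi\Big\}^2\le I(h)\,\Lambda\varphi^2\qquad\text{for all }\varphi\in\mathcal C.$$
*The variance factor of $H$ is $V=V(H)=\sup\{h_1(0)^2: I(h)\le1\}$.*

Thus $I(h)$ is the Fisher information in $\Lambda$ for moving each $y_j$ by a small multiple of $h_j(y_j)$.

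We next construct the estimator. Let $N$ be the number of $X_{i1}$ that exceed $x_n$, and let $R_{ij}=\#\{l:X_{lj}\ge X_{ij}\}$. Define
$$\hat Y_{ij}=\log(N/R_{ij}),\qquad \hat\Lambda\varphi=N^{-1}\sum_{i=1}^n\varphi(\hat{\mathbf Y}_i).$$
The event $N=0$ has vanishing probability and is ignored. The influence function of $\hat\Lambda\varphi$ will turn out to be
$$\mathcal R\varphi(\mathbf z)=\varphi(\mathbf z)-\sum_j\Lambda\big(e^{y_j}\partial_j\varphi;\ y_j\le z_j\big).$$
Let $\hat{\mathcal R}$ be the same operator with $\hat\Lambda$ in place of $\Lambda$.

Choose a countable set $\mathcal C_0\subset\mathcal C$ such that each $\varphi\in C_c^\infty(\mathbb R^J)$ is a $C^1$-limit of members of $\mathcal C_0$ supported in a common compact subset of $\mathbb R^J$. Let $\psi_1,\psi_2,\dots$ enumerate the contrasts
$$\varphi-e^{-T}\varphi(\cdot+T),\qquad \varphi\in\mathcal C_0,\quad T=1,2,\dots.$$
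By (1), $\Lambda\psi_r=0$ for every $H$. Put $f(\mathbf y)=1\{y_1>0\}$, let $(\hat c_1,\dots,\hat c_m)$ minimize
$$\hat\Lambda\Big(f-\sum_{r\le m}c_r\hat{\mathcal R}\psi_r\Big)^2+\frac1m\sum_{r\le m}c_r^2, \tag{4}$$
and set
$$\hat p_{n,m}=\frac Nn\Big(1-\sum_{r\le m}\hat c_r\,\hat\Lambda\psi_r\Big). \tag{5}$$
The correction factor depends only on $N$ and the ranks. The first theorem shows that it removes as much of the error as can be removed.

**Theorem 2.1.** (i) *For every $H$, every sequence in $\mathcal M(H)$ and every $m$,*
$$\sqrt k\,(\hat p_{n,m}/p_n-1)\Rightarrow \mathrm N(0,V_m(H)),$$
*where $V_m(H)\to V(H)$ as $m\to\infty$. Suppose further that $\sqrt k(k/n)^\rho\to0$ for a given $\rho>0$. Then there is a sequence $m_n$, depending only on $d$, $\rho$ and $(k_n)$, for which the limit is $\mathrm N(0,V(H))$, for every $H$ and every sequence in $\mathcal M(H)$ that satisfies (3) with some $A$.*

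(ii) *Every sequence in $\mathcal M(H)$ is the member $\theta=0$ of a family of sequences in $\mathcal M(H)$, indexed by $\theta\in\mathbb R$, with the following property. Let $p_{n,\theta}$ be their exceedance probabilities. For all estimators $\tilde p_n$, and every bounded, continuous, even $w\ge0$ that is non-decreasing on $[0,\infty)$,*
$$\sup_{\Theta\text{ finite}}\ \liminf_{n\to\infty}\ \max_{\theta\in\Theta}E_\theta\, w\big(\sqrt k(\tilde p_n/p_{n,\theta}-1)\big)\ \ge\ E\,w\big(\sqrt{V(H)}\,\xi\big),$$
*where $\xi$ is standard normal.*

All the alternatives in (ii) have the same limit $H$, so knowing $H$ would not help.

The next theorem identifies the two extreme cases. For $d=2$, let $Q$ be the finite measure on $\mathbb R$ given by $Q(dz)=\Lambda(y_1>0,\ y_2-y_1\in dz)$. For a smooth function $v$, let $\mathcal J(v)$ be the least constant such that
$$\Big|\int v\chi'\,dQ\Big|^2\le\mathcal J(v)\int|\chi|^2dQ\qquad\text{for all }\chi\in C_c^\infty(\mathbb R).$$

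**Theorem 2.2.** (i) *We have $V\le1$. Equality holds if and only if, for each $j\ge2$, either $y_1=-\infty$ $\Lambda$-almost everywhere on $\{y_j>-\infty\}$, or $y_j-y_1$ equals a finite constant $\Lambda$-almost everywhere on this set.*

(ii) *Let $d=2$. Then $V=0$ if and only if $\mathcal J(1-ae^{z/2})=\infty$ for every $a\ge0$. In particular, $V=0$ unless $Q$ has a locally absolutely continuous density outside a single point.*

Thus the empirical frequency is efficient only if each other component is asymptotically independent of the first, or is a shifted copy of it whenever that component is large. On the other hand, $V=0$ if $Q$ has two atoms, a singular continuous part, or a density with two jumps. The ranks then reveal the whole first-order sampling error.

Restricting Definition 2.1 to functions of fewer coordinates shows that $V(H)$ is at most the variance factor of any GP marginal of $H$, in the sense of Rootzén and Tajvidi (2006, Section 4), which contains the first component. Hence one such pair with $V=0$ suffices in any dimension.

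## 3. A representation and two examples

Every $\Lambda$ can be written as $\Lambda\varphi=\int E\varphi(\mathbf Z+t)e^{-t}dt$ for some random vector $\mathbf Z$; see Rootzén *et al.* (2018). Because of this invariance, the variational problem in Definition 2.1 can be solved by Fourier transformation. For real $\omega$, write
$$s=\tfrac12+i\omega,\qquad \kappa=\tfrac14+\omega^2.$$

**Proposition 3.1.** *Suppose $\Lambda$ is concentrated on $\mathbb R^d$ and has a positive $C^1$ density $\lambda$. Suppose also that $\lambda_j=\partial_j\log\lambda$ satisfies $\Lambda(\lambda_j^2;\,y_j>0)<\infty$ for each $j$. Define the Hermitian matrix $M(\omega)$ by*
$$\mathbf a^*M(\omega)\mathbf a=E\Big|\sum_j a_je^{sZ_j}\big(s+\lambda_j(\mathbf Z)\big)\Big|^2 .$$
*Then $M(\omega)$ is positive definite, $(M(\omega)^{-1})_{11}\le1/\kappa$, and*
$$V=\frac1{2\pi}\int_{-\infty}^\infty \big(M(\omega)^{-1}\big)_{11}\,d\omega. \tag{6}$$

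**Example 3.1.** In the *Hüsler–Reiss model*, $\mathbf Z$ is normal with $Ee^{Z_j}=1$ and a non-degenerate variogram $\Gamma_{jl}=\operatorname{var}(Z_j-Z_l)$. The Hessian of $-\log\lambda$ is a constant matrix $\Theta$, the pseudo-inverse of the covariance matrix of $\mathbf Z-\bar Z$, where $\bar Z$ is the average of the components (Hentschel *et al.* 2025). We show in Section 5 that
$$M_{jl}(\omega)=\kappa\,\delta_{jl}+\Theta_{jl}\,e^{-\kappa\Gamma_{jl}/2}. \tag{7}$$
Suppose that $\Gamma_{jl}=\Gamma$ for all $j\ne l$. Then $\Theta_{jl}=2(\delta_{jl}-1/d)/\Gamma$, and with $r=e^{-\kappa\Gamma/2}$,
$$V=\frac1{2\pi}\int\Big\{\frac1{d\kappa+2(d-1)(1-r)/\Gamma}+\frac{d-1}{d\kappa+2(d-1+r)/\Gamma}\Big\}d\omega .$$
For $d=2$ and $\Gamma=1$, numerical integration gives $V\approx0.55$. By dominated convergence,
$$\lim_{\Gamma\to0}V=\frac1{2d-1},\qquad \lim_{d\to\infty}V=(1+8/\Gamma)^{-1/2}.$$
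So one companion which is nearly a copy of the first component divides the asymptotic variance by about three, whereas an exact copy is useless.

**Example 3.2.** The *Marshall–Olkin model* has $\ell(\mathbf x)=a\max(x_1,x_2)+(1-a)(x_1+x_2)$. Let $0<a\le1$. Test functions in $C_c^\infty(\mathbb R^2)$ that vanish on the diagonal show that $I(h)<\infty$ forces $h_1=h_2$. Integration by parts along the three lines that carry $\Lambda$ then gives
$$I(h)=(2-a)\int(h_1-h_1')^2e^{-t}dt.$$
This is $2-a$ times the univariate information, so $V=1/(2-a)$.

Both examples show that $V$ is discontinuous in $H$. The limits in Theorem 2.1 are taken with $H$ fixed, and we make no claim about how large $k$ must be in practice.

## 4. Rates of convergence for the extreme value index

Fix $\beta,B>0$ and $L>1$. We now suppose that, for some $\gamma\in[1/L,L]$ and some real $c$,
$$\big|\log F_1^{-1}(1-t)+\gamma\log t-c\big|\le Bt^\beta,\qquad 0<t\le1/3. \tag{8}$$
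The other margins remain arbitrary continuous distributions.

The univariate lower bound says that there is an $\varepsilon_0>0$ with the following property. Every estimator based on the first component alone has error above $\varepsilon_0n^{-\beta/(1+2\beta)}$, with probability bounded away from zero, for some $F_1$ in this class. For the class (8), this also follows from the first construction in the proof of Theorem 4.2(ii).

Let $\hat\gamma_k$ be the Hill (1975) estimator based on the $k+1$ largest $X_{i1}$. Let $\check\gamma_k$ be $\hat\gamma_k$ times the correction factor in (5), computed with $N=k$ and with $f$ replaced by $(y_1-1)1\{y_1>0\}$.

**Corollary 4.1.** *Suppose the copula is fixed and satisfies (3), that (8) holds, and that $\sqrt k(k/n)^\rho\to0$. For a suitable sequence $m_n$, depending only on $d$, $\rho$ and $(k_n)$,*
$$\check\gamma_k-\gamma=\gamma\,\xi_n/\sqrt k+r_n,$$
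*where $\xi_n\Rightarrow\mathrm N(0,V)$ and $P\{|r_n|\le3B(k/n)^\beta\}\to1$, uniformly in the margins.*

*In particular, let $V=0$ and $\rho>\beta$. Then for every $\varepsilon>0$ one can choose $k$ so that $|\check\gamma_k-\gamma|\le\varepsilon n^{-\beta/(1+2\beta)}$ with probability tending to one, uniformly in the margins.*

The gain can be a power of $n$. To show this we consider the bivariate two-factor limits
$$\ell(\mathbf x)=\pi\max(x_1,e^{z_-}x_2)+(1-\pi)\max(x_1,e^{z_+}x_2), \tag{9}$$
where $-z_-$ and $z_+$ lie in $[1/L,L]$ and the weight $\pi$ is determined by $\pi e^{z_-}+(1-\pi)e^{z_+}=1$. For fixed $\rho,A>0$, let $\mathcal P$ be the class of bivariate distributions with continuous margins that satisfy (8), and satisfy (3) for some $\ell$ of the form (9).

**Theorem 4.2.** *Put $\tau=\max(\beta,\rho)$ and*
$$\nu=\min\Big\{\frac{2\beta}{2+\beta},\ \frac{\tau}{1+2\tau}\Big\}.$$

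(i) *There is an estimator $\hat\gamma$, depending only on $\beta$, $\rho$ and $L$, such that*
$$\lim_{K\to\infty}\limsup_{n\to\infty}\sup_{\mathcal P}P(|\hat\gamma-\gamma|>Kn^{-\nu})=0.$$

(ii) *There is an $\varepsilon>0$ such that, for all large $n$ and every estimator $\tilde\gamma$,*
$$\sup_{\mathcal P}P(|\tilde\gamma-\gamma|>\varepsilon n^{-\nu})\ge1/4.$$

The univariate rate is therefore improved exactly when $\rho>\beta$. For instance, max-stable copulas satisfy (3) with $\rho=1$, and for $\beta=2/5$ the rate changes from $n^{-2/9}$ to $n^{-1/3}$.

For $\rho>\beta$ the estimator is simple. The gap $\Delta=z_+-z_-$ is estimated from the ranks at a low threshold. The same gap, measured on the scale of $\log X_{i1}$, equals $\gamma\Delta$, and this is estimated at a much higher threshold. With $k=\lceil n^{\beta/(2+\beta)}\rceil$, consider the indices with $k\le R_{i1}\le e^{2L+3}k$. Let $I_-$ consist of those with $R_{i2}>R_{i1}$, and $I_+$ of those with $R_{i2}<R_{i1}$. Then
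$$\hat\gamma=\hat\Delta^{-1}\min\big\{\log(X_{i1}/X_{l1}):\ i\in I_-,\ l\in I_+,\ X_{i2}>X_{l2}\big\}, \tag{10}$$
with $\hat\Delta$ as specified in the proof, and with $\hat\gamma=0$ if the expression is undefined.

## 5. Proofs

Inner products and norms are those of $L^2(\Lambda)$, and $C$ denotes a constant that may change from line to line. We first collect some elementary facts.

The space $\mathcal C$ is dense in $L^2(\Lambda)$. Indeed, a function orthogonal to $\mathcal C$ vanishes on the set where exactly the coordinates in $J$ are finite, by downward induction on $J$.

Put $D=\sum_j\partial_j$. Differentiating (1) gives $\Lambda D\varphi=\Lambda\varphi$. It also follows from (1) that the operators $\mathcal U_t\varphi=e^{-t/2}\varphi(\cdot+t)$ are unitary and commute with $\mathcal R$.

Let $\mathcal N$ be the orthogonal complement of $\mathcal R\mathcal C$, and let $\Pi$ be the projection onto $\mathcal N$. Then $\Pi$ commutes with every $\mathcal U_t$. For $g\in L^2(\Lambda)$, define $h^g_j(t)=e^t\Lambda(g;\,y_j>t)$. For any deformation, write $\eta_j(t)=e^{-t/2}h_j(t)$.

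**Lemma 5.1.** (i) *For $h=h^g$ we have $\eta_j,\eta_j'\in L^2(\mathbb R)$ and $\int(\eta_j'-\eta_j/2)^2dt\le\|g\|^2$.*

(ii) *A deformation $h$ and a function $g\in L^2(\Lambda)$ satisfy*
$$\langle g,\varphi\rangle=\Lambda\sum_jh_j\partial_j\varphi\qquad\text{for all }\varphi\in\mathcal C \tag{11}$$
*if and only if $g\in\mathcal N$ and $h=h^g$. For given $h$, such a $g$ exists if and only if $I(h)<\infty$, and then $I(h)=\|g\|^2$.*

(iii) $V=\|\Pi f\|^2$.

**Proof.** (i) Let $g_j(t)$ be the conditional mean of $g$ given $y_j=t$. Then $\int g_j^2e^{-t}dt\le\|g\|^2$ and
$$\eta_j(t)=\int_t^\infty e^{-(u-t)/2}\,g_j(u)e^{-u/2}\,du.$$
So $\eta_j$ is the convolution of an $L^2$ function with an integrable kernel, and $\eta_j'-\eta_j/2=-g_je^{-t/2}$.

(ii) By Fubini's theorem, $\langle g,\mathcal R\varphi\rangle=\langle g,\varphi\rangle-\Lambda\sum_jh_j^g\partial_j\varphi$. Hence (11) holds with $h=h^g$ exactly when $g\in\mathcal N$.

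Suppose (11) holds for some deformation $h$. Test functions of $y_j$ alone give $(e^{-t}h_j)'=-g_je^{-t}$. Thus $h_j-h_j^g$ is a multiple of $e^t$, and square integrability makes it zero. The last assertion is the Riesz representation theorem.

(iii) This follows from (ii), since $h_1^g(0)=\langle g,f\rangle$. □

We shall use the following *cut-off argument*. If (11) holds on $C_c^\infty(\mathbb R^J)$, it holds for every smooth $\varphi(\mathbf y_J)$ such that $\varphi$ and its first derivatives are in $L^2(\Lambda)$. To see this, multiply $\varphi$ by $\chi(\mathbf y_J/T)$, where $\chi\in C_c^\infty$ equals 1 near the origin, and let $T\to\infty$. The extra term is at most $CT^{-1}\sum_j\|h_j\|\,\|\varphi\|$.

Next put $Y_{ij}=\log\{k/(nU_{ij})\}$ and
$$\Lambda_n=\frac nkP(\mathbf Y_1\in\cdot),\qquad W_n(u)=k^{-1/2}\sum_i\{u(\mathbf Y_i)-Eu(\mathbf Y_i)\}.$$
For $\varphi\in C_c^\infty(\mathbb R^J)$ we have $\varphi(\mathbf y_J)=\int1\{\mathbf y_J>\mathbf z\}\,\partial_J\varphi(\mathbf z)\,d\mathbf z$, where $\partial_J=\prod_{j\in J}\partial_j$. By inclusion and exclusion,
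$$|\Lambda_n\varphi-\Lambda\varphi|\le C\,b(Tk/n). \tag{12}$$
Here $T$ and $C$ depend only on the support of $\varphi$ and the total variation of the measure $\partial_J\varphi$.

Call a function *admissible* if it is bounded, is $\Lambda$-almost everywhere continuous, and vanishes on $[-\infty,-T]^d$ for some $T$. The functions $f$ and $\mathcal R\varphi$ are admissible.

**Lemma 5.2.** *Suppose that $\Lambda_n(\mathbf y\not\le\mathbf z)\to\Lambda(\mathbf y\not\le\mathbf z)$ for all $\mathbf z\in(-\infty,\infty]^d$, and that $N=k+O_P(\sqrt k)$.*

(i) *For admissible $u$, $W_n(u)\Rightarrow\mathrm N(0,\|u\|^2)$ and $\hat\Lambda u\to\Lambda u$ in probability.*

(ii) *For $\varphi\in\mathcal C$, $\sqrt k(\hat\Lambda\varphi-\Lambda_n\varphi)=W_n(\mathcal R\varphi)+o_P(1)$.*

**Proof.** Put $h_{nj}(t)=e^tW_n(1\{y_j\ge t\})$. This is a transformed uniform tail empirical process, so on compact intervals it converges weakly to a continuous process. With $\zeta_n=\sqrt k\log(N/k)$, the identity $R_{ij}=ke^{-Y_{ij}}\{1+h_{nj}(Y_{ij})/\sqrt k\}$ gives
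$$\hat Y_{ij}=Y_{ij}+k^{-1/2}\{\zeta_n-h_{nj}(Y_{ij})\}+O_P(1/k), \tag{13}$$
uniformly over those $i$ with $|Y_{ij}|\le T+1$. By monotonicity, with probability tending to one all other $i$ have $|\hat Y_{ij}|>T$, with the same sign as $Y_{ij}$.

(i) We have $\Lambda_nu\to\Lambda u$ and $\Lambda_nu^2\to\Lambda u^2$. Lindeberg's theorem gives the normal limit, and hence $k^{-1}\sum_iu(\mathbf Y_i)\to\Lambda u$ in probability. Together with (13), this shows that $\hat\Lambda(\mathbf y\not\le\mathbf z)\to\Lambda(\mathbf y\not\le\mathbf z)$ in probability for each $\mathbf z$. The second claim follows.

(ii) Only $O_P(k)$ observations contribute. By (13) and Taylor's formula,
$$k^{-1/2}\sum_i\{\varphi(\hat{\mathbf Y}_i)-\varphi(\mathbf Y_i)\}=\sum_jk^{-1}\sum_i\partial_j\varphi(\mathbf Y_i)\{\zeta_n-h_{nj}(Y_{ij})\}+o_P(1).$$
Approximate $h_{nj}$ by step functions on a fixed fine grid, using asymptotic equicontinuity. The law of large numbers in (i) then lets us replace the empirical measure on the right by $\Lambda$. By Fubini's theorem, the right-hand side becomes
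$$\zeta_n\Lambda D\varphi-W_n(\varphi-\mathcal R\varphi)+o_P(1).$$
Finally, the factor $k/N$ in $\hat\Lambda$ contributes $-\zeta_n\Lambda\varphi+o_P(1)$, which cancels the first term. □

**Proof of Theorem 2.1.** By homogeneity, (2) is unchanged if $k$ is replaced by $np_n$. We make this replacement, so that $N=\sum_if(\mathbf Y_i)$ almost surely.

(i) The functions $t\mapsto\hat\Lambda(e^{y_j}\partial_j\psi_r;\,y_j\le t)$ are differences of monotone functions. By Lemma 5.2(i), these converge pointwise in probability to continuous limits, and they are constant outside a fixed interval. Hence $\hat{\mathcal R}\psi_r\to\mathcal R\psi_r$ uniformly, in probability.

It follows that the coefficients of the strictly convex quadratic (4) converge. So $\hat{\mathbf c}$ converges to the minimizer $\mathbf c$ of the same expression with $\Lambda$ and $\mathcal R$. By (2) and (12), $\sqrt k\Lambda_n\psi_r\to0$. Lemma 5.2 now gives
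$$\sqrt k(\hat p_{n,m}/p_n-1)=W_n\Big(f-\sum_{r\le m}c_r\mathcal R\psi_r\Big)+o_P(1)\Rightarrow\mathrm N(0,V_m),$$
where $V_m=\|f-\sum_rc_r\mathcal R\psi_r\|^2\ge V$.

Further, as $T\to\infty$,
$$\mathcal R\{\varphi-e^{-T}\varphi(\cdot+T)\}=\mathcal R\varphi-e^{-T/2}\,\mathcal U_T\mathcal R\varphi\to\mathcal R\varphi .$$
Also, $\mathcal R$ is continuous from $C^1$ to $L^2(\Lambda)$ on functions with a fixed compact support. Therefore the $\mathcal R\psi_r$ span a dense subspace of $\mathcal N^\perp$. Any fixed finite linear combination of them is a competitor for all large $m$, with a penalty that tends to zero. Hence $V_m\to\|\Pi f\|^2=V$.

For the last claim, fix $m$. Consider all pairs $(F,H)$ that satisfy (3) with $A=m$ and have $np_n/k_n\in[1/2,2]$. The set of functions $\ell$ is compact under locally uniform convergence, so any sequence of such pairs has a subsequence along which $\ell$ converges. Along it, Lemma 5.2 applies, $\sqrt k\Lambda_n\psi_r\to0$ by (12), and $V_m$ converges.

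Consequently, the Lévy distance between the law of $\sqrt{np_n}(\hat p_{n,m}/p_n-1)$ and $\mathrm N(0,V_m(H))$ tends to zero uniformly over these pairs. It suffices to let $m_n\to\infty$ so slowly that this uniform distance is eventually at most $1/m_n$.

(ii) If $V=0$ there is nothing to prove. Otherwise let $g=\Pi f$ and $h=h^g$. Put
$$G(\mathbf x)=\Lambda(g;\ \mathbf y\not\le-\log\mathbf x),\qquad \mathbf x\in[0,\infty)^d.$$
This function is continuous.

Approximate $g$ in $L^2(\Lambda)$ by members of $\mathcal C$, and pass through the approximating sequence sufficiently slowly. We obtain $g_n\in\mathcal C$ such that
$$\sup|g_n|=o(\sqrt k),\qquad \Lambda_ng_n^2\to V,\qquad (k/n)(\Lambda_ng_n)^2\to0,$$
and such that $\Lambda_n(g_n;\,\mathbf y\not\le-\log\mathbf x)\to G(\mathbf x)$ uniformly on bounded sets. For a fixed member of $\mathcal C$, the uniformity holds by monotonicity, applied to its positive and negative parts.

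For large $n$, let $P_\theta$ have density $1+\theta\{g_n(\mathbf Y)-Eg_n(\mathbf Y)\}/\sqrt k$ with respect to $F^{(n)}$. Here $\mathbf Y$ keeps its definition in terms of $F^{(n)}$. The log-likelihood ratio of the sample is
$$\theta W_n(g_n)-\theta^2V/2+o_P(1),\qquad W_n(g_n)\Rightarrow\mathrm N(0,V).$$
Moreover, $\sqrt k(p_{n,\theta}/p_n-1)\to\theta\langle g,f\rangle=\theta V$. The experiment is thus locally asymptotically normal with information $V$, and the parameter has derivative $V$. The local asymptotic minimax theorem (van der Vaart and Wellner 1996, Theorem 3.11.5) gives the stated bound, with variance $V^2/V=V$.

It remains to show that $P_\theta$ satisfies (2) with the same $\ell$. Uniformly on bounded sets,
$$\frac nkP_\theta(\mathbf Y\not\le-\log\mathbf x)=\ell(\mathbf x)+\theta G(\mathbf x)/\sqrt k+o(k^{-1/2}).$$
The corresponding marginal quantities are $x_j'=x_j+\theta v_j(x_j)/\sqrt k+o(k^{-1/2})$, where $v_j(x)=xh_j(-\log x)$ is continuous on $[0,\infty)$. For large $n$, the points $\mathbf x'$ cover $[0,T]^d$ as $\mathbf x$ ranges over $[0,T+1]^d$. So we must prove that, uniformly,
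$$\ell(\mathbf x')=\ell(\mathbf x)+\theta G(\mathbf x)/\sqrt k+o(k^{-1/2}). \tag{14}$$

Take $\alpha\in C_c^\infty(\mathbb R^d)$ and $\varphi(\mathbf y)=\int\alpha(\mathbf z)1\{\mathbf y\not\le\mathbf z\}d\mathbf z$. By inclusion and exclusion and the cut-off argument, (11) holds for this $\varphi$. Since
$$\Lambda(y_j\in dz_j,\ y_l\le z_l\text{ for }l\ne j)=e^{-z_j}(\partial_j\ell)(e^{-\mathbf z})\,dz_j,$$
and $\alpha$ is arbitrary, we get
$$G(\mathbf x)=\sum_jv_j(x_j)\,\partial_j\ell(\mathbf x)\qquad\text{for almost every }\mathbf x.$$
Now $0\le\partial_j\ell\le1$, and $G$ and $v_j$ are uniformly continuous on bounded sets. Hence, for almost every $\mathbf u$ within $O(k^{-1/2})$ of $\mathbf x$,
$$\nabla\ell(\mathbf u)\cdot(\mathbf x'-\mathbf x)=\theta G(\mathbf x)/\sqrt k+o(k^{-1/2}),$$
uniformly. Integrate this along almost every small translate, into the open orthant, of the segment from $\mathbf x$ to $\mathbf x'$. Letting the translation tend to zero proves (14). □

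**Proof of Theorem 2.2.** (i) Since $\|f\|=1$, we have $V\le1$, with equality exactly when $f\in\mathcal N$. Let $h=h^f$, so that $h_1(t)=\min(e^t,1)$. Applying $\Lambda D=\Lambda$ to $h_1\varphi$ gives
$$\Lambda(h_1D\varphi)=\Lambda\{(h_1-h_1')\varphi\}=\langle f,\varphi\rangle .$$
By Lemma 5.1, $f\in\mathcal N$ is therefore equivalent to
$$\sum_{j\ge2}\Lambda\{(h_j-h_1)\partial_j\varphi\}=0\qquad\text{for all }\varphi\in\mathcal C. \tag{15}$$
In each of the two cases of the theorem, direct calculation gives $h_j(y_j)=h_1(y_1)$ almost everywhere on $\{y_j>-\infty\}$. So (15) holds.

Conversely, assume (15) and take $\varphi=\alpha(y_1)\chi(y_j)$. The finite signed measure $\Lambda\{\alpha(y_1)(h_j-h_1);\,y_j\in dt\}$ on $\mathbb R$ has derivative zero, and so vanishes. Thus $h_j(y_j)=h_1(y_1)$ almost everywhere on the set where both coordinates are finite.

If this set is null, we are in the first case. Otherwise $h_j(t+z)=h_1(t)$ for all $t$ and every finite $z$ in the support of $y_j-y_1$. Since $h_1$ is not periodic, there is only one such $z$.

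It remains to exclude mass on $\{y_1=-\infty,\ y_j>-\infty\}$. By (1), $\Lambda(y_1=-\infty,\,y_j\in dt)=ce^{-t}dt$ for some $c\ge0$. Taking $\varphi=\chi(y_j)$ in (15) shows that $ce^{-t}h_1(t-z)$ is constant in $t$. Hence $c=0$, and we are in the second case.

(ii) On $\mathbb R^2$ use the coordinates $t=y_1$ and $z=y_2-y_1$. Then $\Lambda=e^{-t}dt\,Q(dz)$, $\int e^zdQ\le1$, and
$$h_1\partial_1+h_2\partial_2=h_1(t)\,\partial_t+\{h_2(t+z)-h_1(t)\}\,\partial_z. \tag{16}$$

Suppose $V>0$, and choose $g$ and $h$ satisfying (11) with $h_1\ne0$. Take $\varphi=\alpha(t)\chi(z)$ and integrate the first term of (16) by parts. With $\tilde g=g-h_1+h_1'\in L^2(\Lambda)$ we obtain, for almost every $t$,
$$\int\{e^{z/2}\eta_2(t+z)-\eta_1(t)\}\chi'(z)\,dQ=\int e^{-t/2}\tilde g(t,z)\chi(z)\,dQ .$$
Take $L^2$ Fourier transforms in $t$, and let $\chi$ run through a countable dense family. This gives $\mathcal J(\hat\eta_2(\omega)e^{sz}-\hat\eta_1(\omega))<\infty$ for almost every $\omega$. Choose such an $\omega$ with $\hat\eta_1(\omega)\ne0$. Then $v=1-ae^{sz}$ has $\mathcal J(v)<\infty$ for some complex $a$.

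The only possible real zero of $v$ is simple and lies where $|a|e^{z/2}=1$. Hence $w=(1-|a|e^{z/2})/v$ is smooth and bounded, with bounded derivative. From $wv\chi'=v(w\chi)'-vw'\chi$ we get
$$\mathcal J(wv)^{1/2}\le\sup|w|\,\mathcal J(v)^{1/2}+\sup|w'|\Big(\int|v|^2dQ\Big)^{1/2}<\infty .$$
Thus $\mathcal J(1-|a|e^{z/2})<\infty$.

Conversely, suppose $v=1-ae^{z/2}$ has $\mathcal J(v)<\infty$ for some $a\ge0$. Then $\int v\chi'dQ=\int\zeta\chi\,dQ$ for some $\zeta\in L^2(Q)$ and all $\chi$. Take $h_1\in C_c^\infty(\mathbb R)$ with $h_1(0)=1$. Let $h_2(t)=h_1(t+2\log a)$ if $a>0$, and $h_2=0$ if $a=0$. The function
$$w(t,z)=\{h_2(t+z)-h_1(t)\}/v(z)$$
is smooth, and
$$\sup_z\int\{w^2+(\partial_zw)^2\}e^{-t}dt<\infty .$$
For $a=0$ this is immediate. For $a>0$ it holds near the zero of $v$ by smoothness. Elsewhere it holds because $|v|$ is of order $1+e^{z/2}$, while a shift by $z$ multiplies norms in $L^2(e^{-t}dt)$ by $e^{z/2}$.

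Define $g=h_1-h_1'+w\zeta-v\,\partial_zw$ on $\mathbb R^2$, and $g=h_j-h_j'$ on the line where only $y_j$ is finite. Then $g\in L^2(\Lambda)$. By (16), integration by parts and the cut-off argument, (11) holds on each of these three sets separately. Hence $I(h)<\infty$ and $V>0$.

Finally, if $\mathcal J(v)<\infty$, the derivative of $vQ$ is the finite measure $-\zeta Q$. So $vQ$ has a density of bounded variation, and $Q$ has a density on $\{v\ne0\}$. On that set the derivative $-\zeta Q$ then has a density too. This proves the last assertion. □

**Proof of Proposition 3.1.** By (1), $\lambda_j(\mathbf y+t)=\lambda_j(\mathbf y)$. Let $h$ be any deformation with $\eta_j,\eta_j'\in L^2(\mathbb R)$. Then
$$g=-\sum_j(h_j'+h_j\lambda_j)$$
belongs to $L^2(\Lambda)$. It satisfies (11), by integration by parts and the cut-off argument. By Lemma 5.1, there are no other deformations with finite information.

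The Fourier transform of $t\mapsto e^{-t/2}g(\mathbf Z+t)$ is $-\sum_je^{sZ_j}\{s+\lambda_j(\mathbf Z)\}\hat\eta_j(\omega)$. Hence
$$I(h)=\frac1{2\pi}\int\hat\eta^*M\hat\eta\,d\omega,\qquad h_1(0)=\frac1{2\pi}\int\hat\eta_1\,d\omega .$$
Lemma 5.1(i) and the continuity of $M$ give $\mathbf a^*M(\omega)\mathbf a\ge\kappa|a_j|^2$ for every $j$. So $M$ is positive definite and $(M^{-1})_{11}\le1/\kappa$.

By the Cauchy–Schwarz inequality, $V$ is at most the right-hand side of (6). Equality holds when $\hat\eta$ is the first column of $M^{-1}$. This choice is allowed because $\kappa|\hat\eta_j|^2\le(M^{-1})_{11}$ is integrable, and $\eta$ is real because $M(-\omega)=\overline{M(\omega)}$. □

**Proof of (7).** Take $h_j\in C_c^\infty(\mathbb R)$. By the cut-off argument we may put $\varphi=g$ in (11). Using $\partial_j\lambda_l=-\Theta_{jl}$ and $\int\partial_j(h_jh_j'\lambda)\,d\mathbf y=0$, we get
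$$I(h)=\sum_j\int h_j'(t)^2e^{-t}dt+\sum_{j,l}\Theta_{jl}\,\Lambda(h_jh_l).$$
In terms of $\hat\eta$, the first sum has multiplier $|s|^2=\kappa$. The term $\Lambda(h_jh_l)$ has multiplier $Ee^{(1-s)Z_j+sZ_l}=e^{-\kappa\Gamma_{jl}/2}$. □

**Proof of Corollary 4.1.** Let $Y_*$ be the $(k+1)$th largest of the $Y_{i1}$, and put $\bar E=k^{-1}\sum_i(Y_{i1}-Y_*)_+$. By (8), on an event whose probability tends to one,
$$|\hat\gamma_k-\gamma\bar E|\le2B\,(ke^{-Y_*}/n)^\beta. \tag{17}$$
Let $u(\mathbf y)=(y_1-1)1\{y_1>0\}$. Then $\sqrt k(\bar E-1)$ equals $W_n(u(\cdot-t))$ evaluated at $t=Y_*=o_P(1)$. By asymptotic equicontinuity in $t$, this is $W_n(u)+o_P(1)$.

The proof of Theorem 2.1(i) applies with $u$ in place of $f$. Although $u$ is unbounded, it can be truncated, since the first margins of $\Lambda_n$ and $\hat\Lambda$ give mass at most $e^{-t}$ to $(t,\infty)$. We obtain the stated decomposition with limiting variance $\|\Pi u\|^2$. Neither the law of $\xi_n$ nor the bound on $r_n$ depends on the margins.

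Further,
$$u=\Big(\int_0^\infty e^{-t/2}\,\mathcal U_{-t}\,dt-1\Big)f.$$
The operator in parentheses commutes with $\Pi$. It is unitary, since its Fourier multiplier is $1/s-1=\bar s/s$. Hence $\|\Pi u\|^2=\|\Pi f\|^2=V$.

For the last claim take $k=\lceil\delta n^{2\beta/(1+2\beta)}\rceil$ with $4B\delta^\beta\le\varepsilon$. □

**Proof of Theorem 4.2.** (i) If $\rho\le\beta$, then $\nu=\beta/(1+2\beta)$. By (17), the Hill estimator with $k=\lceil n^{2\beta/(1+2\beta)}\rceil$ attains this rate. Suppose from now on that $\rho>\beta$. Write $z=y_2-y_1$. All bounds below are uniform over $\mathcal P$.

*Estimation of $\Delta$.* Let $\varphi_\pm=\alpha(y_1)\chi(\pm z)$. Here $\alpha\ge0$ is a non-zero member of $C_c^\infty(\mathbb R)$, and $\chi\in C_c^\infty(0,\infty)$ equals 1 on $[1/L,L]$. Then $z_\pm=\Lambda(z\varphi_\pm)/\Lambda\varphi_\pm$, and the denominators are bounded away from zero.

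Define $\hat\Delta$ by replacing $\Lambda$ with $\hat\Lambda$, taking $N=k=\lceil n^{2\rho/(1+2\rho)}\rceil$. By (12) and Lemma 5.2, applied along subsequences on which $z_\pm$ converge,
$$\hat\Delta-\Delta=O_P(n^{-\rho/(1+2\rho)}). \tag{18}$$

*Distance from the two lines.* Now take $k=\lceil n^{\beta/(2+\beta)}\rceil$. Then $(k/n)^\beta=O(k^{-2})$ and $\varepsilon_n=(k/n)^\rho=o(k^{-2})$. Put
$$S=[-2L-4,1],\qquad q(\mathbf y)=\min(1,|z-z_-|,|z-z_+|).$$
We claim that
$$\Lambda_n(q;\ y_1\in S)\le C\varepsilon_n. \tag{19}$$
Let $S'$ be $S$ enlarged by $L+1$ at each end. The set $\{y_1\in S,\ y_2\notin S'\}$ is a $\Lambda$-null union of two rectangles, so its $\Lambda_n$-measure is $O(\varepsilon_n)$.

Next let $\varphi$ be $q$ times a non-negative function in $C_c^\infty(\mathbb R^2)$ that equals 1 on $S\times S'$. Since $q$ is piecewise linear in $z$, $\partial_1\partial_2\varphi$ is a measure of uniformly bounded variation which charges no horizontal or vertical line. The proof of (12) therefore applies to $\varphi$. As $\Lambda\varphi=0$, (19) follows.

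*The observed order.* Write $q_i=q(\mathbf Y_i)$. By (19), the expected number of $i$ with $Y_{i1}\in S$ and $q_i\ge1/(2L)$ is $O(k\varepsilon_n)\to0$. In view of (13) with $N=k$, the following hold with probability tending to one:

- every $i\in I_\pm$ has $Y_{i1}\in S$ and $|Y_{i2}-Y_{i1}-z_\pm|=q_i$;
- every $i$ with $-2L-5/2\le Y_{i1}\le-1/2$ lies in $I_-$ or $I_+$, according to the sign of $Y_{i2}-Y_{i1}$.

On this event, for $i\in I_-$ and $l\in I_+$, the signs of $Y_{i2}-Y_{l2}$ and $Y_{i1}-Y_{l1}-\Delta$ can differ only if
$$|Y_{i1}-Y_{l1}-\Delta|\le2\max(q_i,q_l).$$
Treat the bounds $2q_i$ and $2q_l$ separately, conditioning on observation $i$ and on observation $l$ respectively. The density of $Y_{11}$ on $S$ is at most $Ck/n$. So by (19) the expected number of such pairs with both first coordinates in $S$ is $O(k^2\varepsilon_n)\to0$. Hence, with probability tending to one, the condition $X_{i2}>X_{l2}$ in (10) is equivalent to $Y_{i1}-Y_{l1}>\Delta$.

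*A close pair.* Let $\delta=K/k^2$. Choose $\lfloor1/\delta\rfloor$ disjoint open intervals $S_r\subset[-2,-1]$ of length $\delta$, and define
$$E_r=\{y_1\in S_r,\ z<0\},\qquad E_r'=\{y_1\in S_r-\Delta-\delta,\ z>0\}.$$
For large $n$, each of these sets lies between two rectangles that have the same $\Lambda$-measure, of order $\delta$. Since $\varepsilon_n=o(\delta)$, each has probability of order $k\delta/n$.

Let $\Xi$ count the pairs $(i,l)$ with $\mathbf Y_i\in E_r$ and $\mathbf Y_l\in E_r'$ for some $r$. Then $E\Xi\ge K/C$. Pairs with disjoint indices are independent. Two pairs with a common index can both be counted only if they have the same $r$. Thus
$$\operatorname{var}\Xi\le E\Xi+Ck^3\delta^2=E\Xi+o(1),$$
and $P(\Xi=0)\le C/K+o(1)$. Every counted pair has $\Delta<Y_{i1}-Y_{l1}<\Delta+2\delta$.

Finally, (8) gives $\log(X_{i1}/X_{l1})=\gamma(Y_{i1}-Y_{l1})+O(k^{-2})$ for all the pairs concerned. So the minimum in (10) is $\gamma\Delta+O_P(k^{-2})$. Together with (18), this proves (i).

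(ii) Let $T$ be standard exponential. Let $Z$ be independent of $T$, with values $\pm1$ and $Ee^Z=1$. Let $P_0$ be the law of $(e^T,T+Z)$. It belongs to $\mathcal P$, with $\gamma=1$ and with zero error in both (3) and (8). We construct two alternatives, one for each term in $\nu$. In both, $c>0$ is a small constant.

*First alternative.* Put $e^u=n^{1/(1+2\tau)}$ and $\varepsilon=ce^{-\tau u}$. Define $P_1$ like $P_0$, but with
$$P(T>t)=\exp\{-t-\varepsilon(t-u)_+\}.$$
Then $\gamma=1/(1+\varepsilon)$. The error in (8) at probability $e^{-y}$ is at most
$$\varepsilon(u-y)_+\le\varepsilon\beta^{-1}e^{\beta(u-y)}\le Be^{-\beta y}. \tag{20}$$

For $t\le e^{-u-3}$, the function $\ell_t$ of $P_1$ is exactly of the form (9), with
$$z_\pm=\pm(1+\varepsilon)-\log Ee^{(1+\varepsilon)Z}.$$
This limit differs from that of $P_0$ by $O(\varepsilon)$. The total variation distance between $P_0$ and $P_1$ is $O(\varepsilon e^{-u})$, and their copulas differ by at most three times this distance. Hence $b(t)\le C\varepsilon\le At^\rho$ for $e^{-u-3}<t\le1/3$. So $P_1\in\mathcal P$.

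The squared Hellinger distance between $P_0$ and $P_1$ is $O(\varepsilon^2e^{-u})=O(c^2/n)$. For small $c$, the laws of the two samples are therefore within $1/2$ in total variation. The two indices differ by an amount of order $\varepsilon$, which gives the lower bound at the rate $n^{-\tau/(1+2\tau)}$.

*Second alternative.* Put $e^u=n^{2/(2+\beta)}$, $k=ne^{-u}$ and $\varepsilon=ce^{-\beta u}=ck^{-2}$. With $T$ standard exponential, let $P_1$ now be the law of
$$\big(\exp\{T+\varepsilon(T-u)_+\},\ T+Z\big).$$
It has the same copula as $P_0$ and has $\gamma=1+\varepsilon$. By (20) it belongs to $\mathcal P$.

Suppose first that only the $X_{i1}$ and the ranks of the $X_{i2}$ are observed. Write $T_i'=\log X_{i1}$. The two laws of $(T_i',Z_i)_{i\le n}$ are at total variation distance $O(\varepsilon\sqrt k)\to0$. Under either law, these variables determine the ranks of the $X_{i2}$. The two rules give different ranks only if some pair satisfies
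$$T_i'>u,\qquad 2\le T_i'-T_l'\le2(1+\varepsilon).$$
Under $P_0$ the expected number of such pairs is $O(k^2\varepsilon)=O(c)$. So, for small $c$ and large $n$, every test based on the reduced data has error probabilities with sum at least $3/4$.

It remains to show that the values of the $X_{i2}$ add nothing. We may apply any strictly increasing map to the second component without leaving $\mathcal P$. Begin by making that component uniform on $(0,1)$. Fix $n$ and a test $\phi$ based on the full sample.

Take integers $i_1<\dots<i_K$ and independent $\mathrm N(0,\sigma^2)$ variables $\xi_1,\dots,\xi_K$. With $\Phi$ the standard normal distribution function, apply to the second component the random increasing map
$$(r-1+v)/K\ \mapsto\ i_r+\Phi\big(\Phi^{-1}(v)+\xi_r\big),\qquad 0<v<1,\quad 1\le r\le K.$$
The $n$ observations occupy different cells, except with probability at most $n^2/K$. Deleting the terms $\Phi^{-1}(v)$ then changes the law of the sample, averaged over the $\xi_r$, by at most $n/\sigma$ in total variation. Fix $K$ and $\sigma$ so that both errors are small.

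For a set $E$ of $n$ positive integers, define a test $\phi_E$ of the reduced data as follows. Assign the elements of $E$ to the observations in the order of their second ranks. Add independent copies of $\Phi(\xi_1)$, apply $\phi$, and average over these copies. Up to the errors just described, the mean rejection probability of $\phi$ under $P_j$, $j=0,1$, is
$$\sum_{O}E_j\big[\phi_{\{i_r:r\in O\}};\ \text{the occupied cells are }O\big],$$
where $O$ ranges over the $n$-element subsets of $\{1,\dots,K\}$.

The tests $\phi_E$ lie in a weak-star compact metrizable subset of $L^\infty(\mu)$, where $\mu$ is the sum of the two laws of the reduced data. Ramsey's theorem says that any finite colouring of the $n$-element subsets of an infinite set is constant on the $n$-element subsets of some infinite subset. Apply it to successively finer finite partitions of the compact set, and diagonalize. This gives an infinite set of integers within which $\phi_E$ converges weak-star to a test $\phi_*$ as $\min E\to\infty$.

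Choose $i_1,\dots,i_K$ far out in this set. Then the mean rejection probabilities of $\phi$ are within $1/8$ of those of $\phi_*$, under both laws. Hence the mean error probabilities of $\phi$ have sum at least $1/2$, and some realization of the map gives an error probability of at least $1/4$.

Applying this to $\phi=1\{\tilde\gamma>1+\varepsilon/2\}$ gives the lower bound at the rate $n^{-2\beta/(2+\beta)}$. □
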